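# A Short Proof of Instrument Identifiability in Confounded Causal Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Confounded Causal Imitation Learning (C2L) model of Zeng et al., a past state is a valid instrumental variable exactly when it is independent of an auxiliary residual. The substantial case is the linear non-Gaussian one. The known approach to it rests on the Darmois–Skitovich theorem, and through that on the theorems of Marcinkiewicz and Cramér. We give a proof of about one page that quotes none of the three. Its first stage shows that a source shared by the residual and the instrument has an entire cumulant generating function. Its second stage uses convexity to show that this function is quadratic. No densities or variances are needed. We also prove the nonlinear theorem, and show by examples that the linear theorem is false without certain conventions that its printed statement leaves implicit.

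## 1 Introduction

Imitation learning fits a policy to an expert's demonstrations. The fit is biased when a hidden variable drives both states and actions. Swamy et al. [1] removed this bias by using the previous state as an instrumental variable (IV). Zeng et al. [2] let the hidden influence last for an unknown number of steps, so that the IV must be selected from data. Their main result is that an independence test, the AB Criterion, selects exactly the valid IVs. This is their Theorem 2 for linear models and their Theorem 3 for nonlinear ones.

The closest earlier work is that of Guo et al. [3], who studied the same criterion in a static model, following other uses of non-Gaussianity in IV selection [4]. The version of [2] available to us lacks its appendix of proofs, so we compare with [3, Proposition 2]. That proof finds a non-Gaussian source shared by the residual and an invalid IV, and then cites the Darmois–Skitovich theorem [5, 6].

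The difficulty lies in the cited theorem. Its standard proof [7] groups sources with proportional coefficients and shows by finite differences that each group has a polynomial log-characteristic function. Marcinkiewicz's theorem then lowers the degree to two, and Cramér's theorem [8] passes from a group to its members. Forré [9] gives a recent complete account of these ingredients. A second route, due to Zinger and Linnik [10], derives a weighted identity for the log-characteristic functions and needs a strengthening of Cramér's theorem.

We take the easy opening step of each route. Together they make the harder remaining steps unnecessary: the polynomial supplies regularity, and convexity in the weighted identity then gives quadratic growth for each source separately. The closing Liouville estimate is the one that also ends the usual proof of Cramér's theorem. The ingredients are classical, and we claim only the shortcut. There are three contributions.

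1. We prove the linear theorem from textbook facts, without bounding the degree of the polynomial, decomposing a Gaussian law, or computing the bias of an IV estimator. The density hypotheses are dropped.
2. We prove the nonlinear theorem directly, including the relevance of the selected IV.
3. We state the conventions under which the theorems hold and give counterexamples to the linear theorem without them.

## 2 Problem formalization

### 2.1 Preliminaries

All variables are real, as in the theorems of [2]. All statements concern population laws, which is the meaning of "$n\to\infty$" there. We write $\perp$ for independence and count constants as Gaussian.

Besides elementary complex analysis and the uniqueness theorem for characteristic functions, we use two textbook facts.

- **(F1)** A continuous function on an interval whose $m$-th distributional derivative vanishes is a polynomial.
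- **(F2)** If the characteristic function $\varphi$ of $Y$ is smooth near $0$, then $Y$ has all moments and $\varphi^{(n)}(0)=i^n\,\mathbb E Y^n$ [11, §2.3].

### 2.2 The C2L model

The *sources* are the initial state $s_0$, the confounders $u_{-\tau},u_{-\tau+1},\dots$, and the noises $e_{s_\nu},e_{a_\nu}$. They are mutually independent and generate a trajectory by

$$
s_\nu=P(s_{\nu-1},a_{\nu-1})+e_{s_\nu},\qquad a_\nu=\pi(s_\nu)+U_\nu,\qquad U_\nu=h(u_\nu,\dots,u_{\nu-\tau})+e_{a_\nu}.
\tag{1}
$$

Fix $0\le k<t$. We take $\pi\ne0$ and, as in [3], $\mathbb EU_t=0$. The state $s_k$ is a **valid IV** for $s_t\to a_t$ if the following hold.

- **A1 (Relevance).** $s_k\not\perp s_t$.
- **A2 (Exclusion).** $s_k$ has no direct effect on $a_t$. This is automatic in (1).
- **A3 (Exogeneity).** $s_k\perp U_t$.

In A3 the confounder is the whole unobserved input $U_t$ of the action. One could instead require $s_k\perp(u_{t-\tau},\dots,u_t)$, or the graphical condition $k\le t-\tau$. Either implies A3. They are equivalent to A3 under faithfulness, meaning that variables connected through a common cause are dependent. When A3 holds and a stronger version fails, the candidate still passes the test, by Theorem 1 below. So the stronger readings differ from ours only where they would make the theorems of [2] false.

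**The goal** is to prove that validity is equivalent to the criterion defined next.

## 3 Identifiability of a valid IV

The theorems are numbered as in [2]. They are proved in the Appendix from one lemma, which is proved in Section 4.

**Definition 1 (AB Criterion [2]).** Put $\mathcal R_l=a_t-l(s_t)$. Call $l$ *admissible* if $l\neq0$ and $\mathbb E[\mathcal R_l\mid s_k]=0$. The state $s_k$ satisfies the AB Criterion if $\mathcal R_l\perp s_k$ for some admissible $l$.

**Theorem 1 (Necessary Condition).** *If A3 holds, and in particular if $s_k$ is valid, then $s_k$ satisfies the AB Criterion.*

For the converse, consider linear models first. Substituting the action into the state equation gives

$$
s_\nu=\gamma_\nu s_{\nu-1}+b_\nu U_{\nu-1}+e_{s_\nu},\qquad a_\nu=\beta_\nu s_\nu+U_\nu,\qquad U_\nu=\sum_{m=0}^{\tau}c_{\nu,m}u_{\nu-m}+e_{a_\nu}.
\tag{2}
$$

The coefficients may vary with time. In this setting $l$ is linear, as in two-stage least squares, and each state has a nonzero total effect $\gamma_\nu$ on the next.

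**Assumption 1 (Partial Non-Gaussianity).** Either (i) the confounders have a common non-Gaussian law and affect the states, or (ii) $e_{s_k}$ is non-Gaussian.

Of "affect the states" we use only that the arrows $u_{-\tau}\to a_0\to s_1$ of the C2L graph are present, that is, $b_1c_{0,\tau}\neq0$. The common law is not spelled out in [2], but the theorem fails if it is simply omitted (Example 1). Remark 1 treats unequal laws.

**Lemma 1 (Shared Sources; Darmois and Skitovich).** *Let $\xi_1,\dots,\xi_N$ be independent. If $\sum_j z_j\xi_j\perp\sum_j r_j\xi_j$, then $\xi_j$ is Gaussian whenever $z_jr_j\ne0$.*

**Theorem 2 (Necessary and Sufficient Condition, Linear C2L).** *In model (2), let $s_k$ be nonconstant and let Assumption 1 hold. Then $s_k$ satisfies the AB Criterion if and only if it is a valid IV.*

Nonconstancy is all that remains of the smooth positive densities assumed in [2]. For nonlinear models, $l$ is unrestricted and the hypothesis is the following.

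**Assumption 2 (Non-Degenerate Cross-Derivative).** For every admissible $l$ with $\Pr[l(s_t)\ne\pi(s_t)]>0$, the pair $(\mathcal R_l,s_k)$ has a continuous density $p$ with $\partial^2\log p(r,z)/\partial r\,\partial z\neq0$.

The inequality can be read as holding at every point or at some point. We treat both readings.

**Theorem 3 (Necessary and Sufficient Condition, Nonlinear C2L).** *In model (1), let $s_t$ be nonconstant, as it is when $e_{s_t}$ has a density. If Assumption 2 holds at every point, then $s_k$ satisfies the AB Criterion if and only if it is a valid IV. For a candidate known to be relevant, one point for each $l$ suffices.*

## 4 A two-stage proof of the lemma

Let $J=\{j:z_jr_j\ne0\}$. After rescaling the $\xi_j$, we may assume $z_j=1$ for $j\in J$. Let $f_j$ be the continuous logarithm of the characteristic function of $\xi_j$ near $0$, with $f_j(0)=0$. Independence of the two sums gives

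$$\sum_j f_j(z_jx+r_jy)=\sum_j f_j(z_jx)+\sum_j f_j(r_jy)$$

for small real $x,y$. The terms with $j\notin J$ cancel, leaving

$$
\sum_{j\in J}f_j(x+r_jy)=\sum_{j\in J}f_j(x)+\sum_{j\in J}f_j(r_jy).
\tag{3}
$$

Each stage applies one differential operator to (3).

### 4.1 Stage I: Finding an entire logarithm

Fix $r\in\{r_j:j\in J\}$, and put

$$G=\{j\in J:r_j=r\},\qquad Y=\sum_{j\in G}\xi_j,\qquad F=\sum_{j\in G}f_j.$$

Apply $\partial_x\partial_y\prod_{j\in J\setminus G}(\partial_y-r_j\partial_x)$ to (3) in the sense of distributions. It kills the right side and every term on the left with $j\notin G$. If $m$ is its order, what remains is

$$
r\prod_{j\in J\setminus G}(r-r_j)\;F^{(m)}(x+ry)=0 .
$$

By (F1), $F$ agrees near $0$ with a polynomial, which we also call $F$. Its degree will not matter.

By (F2), $\sum_n \mathbb E[Y^n]w^n/n!$ is the Taylor series of the entire function $e^{F(-iw)}$, so it converges absolutely for every $w$. Its even terms show that $\mathbb E\cosh(xY)<\infty$ for all real $x$. We may therefore sum under the expectation:

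$$
\mathbb Ee^{wY}=e^{F(-iw)}\ne0\qquad(w\in\mathbb C).
$$

For real $w$, independence gives $\mathbb Ee^{wY}=\prod_{j\in G}\mathbb Ee^{w\xi_j}$. The factors are positive, so each is finite. Each factor is thus entire and the product formula holds on $\mathbb C$, so no factor has a zero. Since $r$ was arbitrary, for every $j\in J$ we can write

$$
\mathbb Ee^{w\xi_j}=e^{K_j(w)},\qquad K_j\text{ entire},\quad K_j(0)=0 .
$$

### 4.2 Stage II: Showing that it is quadratic

Near $0$ we have $f_j(x)=K_j(ix)$. Apply $\partial_y^2$ to (3) at $y=0$. By the identity theorem,

$$
\sum_{j\in J}r_j^2K_j''(w)=\sum_{j\in J}r_j^2K_j''(0)\qquad(w\in\mathbb C).
\tag{4}
$$

On the real line each $K_j$ is real, and it is convex by Hölder's inequality. So the terms on the left of (4) are nonnegative there and have a constant sum. Hence each $K_j''$ is bounded on $\mathbb R$, and $K_j(x)\le C(1+x^2)$ for some $C>0$. Since $|\mathbb Ee^{w\xi_j}|\le\mathbb Ee^{(\operatorname{Re}w)\xi_j}$, the function

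$$
g(w)=C(1+|w|^2)-\operatorname{Re}K_j(w)
$$

is nonnegative on $\mathbb C$.

Write $K_j(w)=\sum_{n\ge1}\kappa_nw^n$. On the circle $|w|=\varrho$, the function $g$ has mean $C(1+\varrho^2)$ and $n$-th Fourier coefficient $-\kappa_n\varrho^n/2$. The Fourier coefficients of a nonnegative function are bounded in modulus by its mean, so

$$|\kappa_n|\varrho^n\le2C(1+\varrho^2).$$

Letting $\varrho\to\infty$ gives $\kappa_n=0$ for $n\ge3$. Thus $\xi_j$ is Gaussian. ∎

## 5 Examples

All examples use model (2). Unless stated otherwise, $\gamma_\nu=b_\nu=c_{\nu,m}=1$, $\beta_\nu=2$, and the sources are standard Gaussian.

### 5.1 Why the conventions are needed

Each example below meets the density and non-Gaussianity hypotheses printed in [2, Theorem 2].

**Example 1 (Unequal confounder laws).** Let $\tau=2$, $k=1$, $t=2$, and let $u_1$ be standard logistic. It is a non-Gaussian confounder that affects $s_t$. We have $\operatorname{Cov}(U_2,s_1)=1$, so $s_1$ is invalid. Also $\operatorname{Cov}(s_2,s_1)=8$. The residual $U_2-s_2/8$ is therefore $\frac78u_1$ plus a combination of Gaussian sources uncorrelated with $s_1$. As $u_1$ does not enter $s_1$, the criterion holds.

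**Example 2 (Cancellation).** Let $\tau=3$, $k=2$, $t=3$, let $e_{s_2}$ be logistic, and let

$$U_\nu=u_\nu+u_{\nu-1}+2u_{\nu-2}-u_{\nu-3}+e_{a_\nu}.$$

The sources common to $s_2$ and $U_3$ enter them as $u_1+2u_0$ and $2u_1-u_0$, which are independent. So A3 and the criterion hold, although $s_2$ depends on $u_1$ and $k>t-\tau$.

**Example 3 (Zero total effect).** Let $\gamma_\nu=0$, let $1\le k<t-\tau$, and let $e_{s_k}$ be logistic. Then $s_k$ shares no source with $(s_t,a_t)$. It satisfies the criterion and violates A1.

**Example 4 (Nonlinear $l$ in a linear model).** Let $\tau=2$, $k=1$, $t=2$, $b_2=0$, and let $s_0$ and the noises vanish. Take $U_\nu=u_\nu-u_{\nu-2}$ and $u_\nu=\log E_\nu$, with independent standard exponentials $E_\nu$. Then $s_2=s_1=\log(E_0/E_{-2})$ is correlated with $U_2$, so $s_1$ is invalid. For $l(x)=2x+\log(1+e^{-x})-1$,

$$\mathcal R_l=1+\log\frac{E_2}{E_0+E_{-2}}.$$

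This has mean zero. It is independent of $s_1$, because the sum and the ratio of $E_0$ and $E_{-2}$ are independent. Exceptions of this kind are known for additive noise models [12].

### 5.2 What any proof must contain

Theorem 2 implies Cramér's theorem. To see this, let $\xi,\eta$ be independent and centered with a Gaussian sum. In Example 1, make $u_1$ Gaussian and put $e_{s_1}=\xi$, $e_{a_0}=\eta$. These enter $(s_1,s_2,a_2)$ only through $\xi+\eta$, so the triple is jointly Gaussian. The linear residual uncorrelated with $s_1$ is then independent of it, although $s_1$ is invalid. Theorem 2 forces $\xi$ to be Gaussian.

So any proof of Theorem 2 also proves Cramér's theorem. Linnik [13] made the analogous observation for the Darmois–Skitovich theorem.

## 6 Conclusion

Linear identifiability in C2L follows by differentiating one identity in two ways and tracking one non-Gaussian source through the dynamics. Nonlinear identifiability follows from its cross-derivative hypothesis by calculus. Like the theorems of [2], these are population statements about scalar variables. They do not address the finite-sample power of the test.

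## Appendix: Proofs of the theorems

### A.1 Proof of Theorem 1

Take $l=\pi$. Then $\mathcal R_l=U_t$ is centered and independent of $s_k$. So $l$ is admissible and the criterion holds. ∎

### A.2 Proof of Theorem 2

Theorem 1 gives one direction. For the other, let $k\ge1$ and put $\Gamma=\gamma_{k+1}\cdots\gamma_t\ne0$.

Choose $\xi=u_{-\tau}$ in case (i) and $\xi=e_{s_k}$ in case (ii). This source is non-Gaussian and occurs in none of $U_k,\dots,U_t$. By (2), its coefficient $z$ in $s_k$ is $b_1c_{0,\tau}\gamma_2\cdots\gamma_k$ or $1$, respectively, so $z\ne0$. Its coefficient in $s_t$ is $\Gamma z\neq0$, and Lemma 1 gives A1.

Suppose that $l(x)=(\beta_t-\delta)x$ satisfies $\mathcal R_l\perp s_k$. In $\mathcal R_l=\delta s_t+U_t$, the coefficient of $\xi$ is $\delta\Gamma z$. Lemma 1 forces $\delta=0$. Hence $U_t=\mathcal R_l\perp s_k$, which is A3.

If $k=0$, the candidate is always valid. It is independent of $U_t$, and $s_t=\Gamma s_0+W$ with $W\perp s_0$. Distinct values of $s_0$ give distinct translates of the law of $W$, so A1 holds. ∎

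**Remark 1 (Unequal confounder laws).** Suppose that some non-Gaussian $u_\nu$ has a nonzero coefficient in $s_k$, as required in [3]. Let its coefficients in $s_t$ and $U_t$ be $x\neq0$ and $c$. If $c=0$, the proof applies with $\xi=u_\nu$.

If $c\ne0$, Lemma 1 shows that $s_k$ is invalid and that passing the test requires $\delta x+c=0$. With finite variances, passing also requires $\operatorname{Cov}(\mathcal R_l,s_k)=0$, and hence

$$c\operatorname{Cov}(s_t,s_k)=x\operatorname{Cov}(U_t,s_k).$$

As a function of $\operatorname{Var}e_{s_k}$, the left side has slope $c\Gamma\ne0$ and the right side is constant. With the other parameters fixed, the equivalence therefore holds for all but at most one value of that variance.

### A.3 Proof of Theorem 3

Theorem 1 gives one direction. For the other, suppose that $\mathcal R_l\perp s_k$ for an admissible $l$.

*Exogeneity.* A continuous density of an independent pair factorizes, so the mixed derivative of its logarithm vanishes wherever it is defined (the easy half of Lin's criterion [14]). Assumption 2, in either reading, forces $l(s_t)=\pi(s_t)$ almost surely. Thus $U_t=\mathcal R_l\perp s_k$. This settles the case of a relevant candidate.

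*Relevance.* Let Assumption 2 hold at every point, and suppose that $s_k\perp s_t$. Choose a bounded $\psi$ with $\psi(s_t)$ centered and nonconstant, and with $\pi+\psi\ne0$. Then $\pi+\psi$ is admissible, since $\mathbb E[U_t-\psi(s_t)\mid s_k]=0$. Let $p$ be the density that Assumption 2 provides for it.

For $z\ne z'$, put $q(r)=\log p(r,z')-\log p(r,z)$. By two applications of the mean value theorem, $q(r')-q(r)$ equals $(r'-r)(z'-z)$ times a value of the mixed derivative. So the continuous function $q$ is injective, hence strictly monotone. The conditional densities $p(\cdot\mid z)$ and $p(\cdot\mid z')$ therefore cross exactly once, at some $r_0$, and

$$\int(r-r_0)\big(p(r\mid z')-p(r\mid z)\big)\,dr\ne0 .$$

This integral is the difference of the two conditional means. By admissibility, both means vanish for almost all $z,z'$. The contradiction proves A1. ∎
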